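# The Sample Complexity of Weight Decay in Shallow and Deep ReLU Networks: A Case Study of Parity

Claude

*Autonomous unpublished manuscript*

## Abstract

Among all networks that fit a training set, weight decay prefers the one with the smallest weights. We determine how many samples this rule needs to learn the parity of $k$ out of $d$ bits with a ReLU network. For one hidden layer and $k=d$, Ardeshir, Hsu and Sanford placed the answer between $d^2/\sqrt{\log d}$ and $d^3$. We prove that it is $\Theta(dk^2)$ for all $2\le k\le d$ and at every fixed depth, with error measured by the hinge or absolute loss. The constant in the lower bound does not depend on the depth. In particular, their gap closes at $d^3$, with no logarithmic factor.

The proof adapts the max-margin method used to explain Fourier circuits in modular addition, which replaces a question about a network by a question about one neuron. We also find the exact maximum margin of one-hidden-layer ReLU networks on parity, identify the optimal neurons, and show that no depth improves this margin by more than a factor $\sqrt{2\pi}$.

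## 1 INTRODUCTION

Modern neural networks are large enough to memorize their training data. Whether they learn a rule instead depends on how training chooses among the many networks that fit. Weight decay is the most common explicit way to make this choice. A basic question is how much data it takes before the rule becomes cheaper than memorization.

Parity is a standard test of this question. The input is $x\in\{\pm1\}^d$ and the label is
$$\chi_S(x)=\prod_{i\in S}x_i,\qquad |S|=k .$$
Ardeshir, Hsu and Sanford [AHS23] studied minimum-norm interpolation of parity by one-hidden-layer ReLU networks when $k=d$. They proved that it fails with $o(d^2/\sqrt{\log d})$ samples and that, after clipping the output, it succeeds with $O(d^3)$ samples. The true order was left open.

Our approach comes from modular arithmetic. Building on Morwani et al. [MEO+23], Li, Liang, Shi, Song and Zhou [LLS+24] found the max-margin networks for $(a_1+\dots+a_k)\bmod p$ with activation $z^k$ and odd prime $p$. They fix a weighting of the data, solve the resulting problem for a single neuron by Fourier analysis, and assemble the optimal neurons with a sum-to-product identity. We carry this plan over to ReLU networks and use it twice: on the whole cube, to price the rule, and on the sample, to price memorization. The contributions are as follows.

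- **Tight Sample Complexity.** Weight decay learns $k$-bit parity from $\Theta(dk^2)$ samples at every fixed depth (Theorem 4.1). This closes the gap in [AHS23] (Corollary 4.2).
- **Exact Maximum Margin.** With one hidden layer, the maximum margin is
$$\gamma_2=\frac{1}{2^{k-1}\sqrt k}\binom{k-2}{\lfloor k/2\rfloor-1},$$
and attaining it takes at least $2^{k-2}$ neurons (Theorem 4.3).
- **A Certificate for Every Depth.** The margin never exceeds $1/k$, however many layers are used (Theorem 4.3).
- **Memorization without Logarithms.** Any labels in $[-1,1]$ on $n\le d^3$ random points can be fitted exactly with norm $O(\sqrt{n/d})$ (Lemmas C.1 and G.3).

**Detailed comparison with [AHS23] and [BELM20].** The work [AHS23] shows that parity has norm $\Theta(d)$ with one hidden layer, and that the minimizers are not ridge functions. We obtain the exact norm and an exponential bound on the number of neurons. Our lower bound on samples is larger by a factor $d\sqrt{\log d}$, and it covers deep networks and clipped outputs.

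Bubeck, Eldan, Lee and Mikulincer [BELM20] fit generic data approximately with norm $\widetilde O(\sqrt{n/d})$ in our normalization. Their result already points to the exponent $3$ for one hidden layer, and the Hermite perturbation $v$ in Lemma G.3 is their idea. We combine it with a compactly supported test function, which removes the logarithms and gives exact interpolation.

## 2 RELATED WORK

**Max-Margin Solutions for Algebraic Tasks.** The reduction to one neuron is developed in [MEO+23], which also treats sparse parity with activation $z^k$. The many-input analysis of [LLS+24] is the model for Appendices D and E. Both works concern one hidden layer, polynomial activations and the complete dataset. Averaging ReLU ridge functions over sign vectors appears in [AHS23].

**Learning Parities with Neural Networks.** ReLU margins for two-bit parity are studied in [WLLM19, Tel23]. The behavior of gradient methods on parities is the subject of [DM20, BEG+22, SS25]. Our lower bound is statistical, so it persists when the training objective is minimized exactly.

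**Norms of Shallow and Deep Networks.** Our upper bound on samples follows the standard Rademacher argument [NTS15, GRS18]. The ridge decomposition in Lemma G.1 is the Radon inversion used in [OWSS20]. The fact that taking positive parts does not increase the mass of the Laplacian goes back to Kato's inequality [Kat72, BP08]. We apply its version on the cube layer by layer. A related saturation in depth for univariate ReLU networks is due to Nakhleh and Nowak [NN26].

## 3 PROBLEM SETUP

### 3.1 Data and Network Setup

**Data.** Fix $S\subseteq[d]$ with $|S|=k\ge2$ and write $\chi=\chi_S$. The points $x_1,\dots,x_n$ are independent and uniform on $\{\pm1\}^d$, and $y_i=\chi(x_i)$.

**Network.** Let $\sigma(z)=\max(z,0)$. A network of depth $L\ge2$ is
$$f_\theta(x)=W_L\,\sigma\big(\cdots\sigma(W_1x+b_1)\cdots\big)+b_L\in\mathbb R .$$
Thus $L=2$ means one hidden layer. As in [AHS23], biases are not penalized. The *norm* of the network is
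$$R(\theta)=\prod_{l=1}^L\|W_l\|_F .$$
When training on $n$ samples, the first hidden layer has at least $n+1$ neurons. The other widths are arbitrary.

### 3.2 Margins of the Neural Networks

**Definition 3.1.** The maximum margin at depth $L$ is
$$\gamma_L=\sup\Big\{\min_{x\in\{\pm1\}^d}\chi(x)f_\theta(x)\;:\;R(\theta)\le1\Big\},$$
where all widths are allowed.

**Definition 3.2.** Let $\ell(z)$ be either $\max(1-z,0)$ or $|1-z|$. Set $\operatorname{err}(f)=\mathbb E_x\,\ell(\chi(x)f(x))$. A network *fits* the sample if $\ell(y_if_\theta(x_i))=0$ for all $i$. It is *near-minimal* if it fits and its norm is at most twice the infimum over fitting networks of the same architecture.

The first loss gives max-margin classification. The second gives minimum-norm interpolation.

### 3.3 Connection between Weight Decay and Minimum-Norm Solutions

The training objective with weight decay $\lambda>0$ is
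$$\mathcal L_\lambda(\theta)=\frac1n\sum_{i=1}^n\ell(y_if_\theta(x_i))+\lambda\sum_{l=1}^L\|W_l\|_F^2 .$$
The inequality of arithmetic and geometric means gives
$$\sum_{l=1}^L\|W_l\|_F^2\ge L\,R(\theta)^{2/L}. \tag{1}$$
Rescaling the layers makes (1) an equality without changing $f_\theta$ or $R(\theta)$. (If $R(\theta)=0$, then $f_\theta$ is constant and all weights can be set to zero.) Hence a fitting network with the smallest penalty also has the smallest norm.

## 4 MAIN RESULT

Throughout, $C$ and $c$ denote positive absolute constants whose values may change between occurrences.

**Theorem 4.1 (Main result).** *Let $2\le k\le d$ and $L\ge2$.*

- **Part 1.** *Let $n\le dk^2$. With probability at least $1-Ce^{-c\sqrt d}$, every near-minimal network satisfies, for all $t>0$,*
$$\operatorname{err}(f_\theta)\ge1-C\sqrt{\frac{n}{dk^2}},\qquad \Pr_x[\chi(x)f_\theta(x)\ge t]\le\frac12+\frac Ct\sqrt{\frac{n}{dk^2}} .$$
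*On the same event, these bounds hold for every global minimizer of $\mathcal L_\lambda$, for every $\lambda>0$.*
- **Part 2.** *Let $n\ge1$ and $0<\delta<1$. With probability at least $1-\delta-2^{1-n}$, every near-minimal network satisfies*
$$\operatorname{err}(f_\theta)\le C\Big(2^L+\sqrt{\log(1/\delta)}\Big)\sqrt{\frac{dk^2}{n}} .$$

*Proof sketch.* The full proof is in Appendix H.2. Memorizing the sample costs $O(\sqrt{n/d})$, so the learned network has at most this norm. A network of norm $R$ has correlation at most $R/k$ with $\chi$, which gives Part 1. Parity itself costs $O(k)$, and uniform convergence at that norm gives Part 2. ∎

The zero function has error $1$. So when $n=o(dk^2)$, the learned network does asymptotically no better than predicting zero.

The model in [AHS23] differs slightly, because it allows a free affine term. Their $\mathcal R$-norm of $F$ is the infimum of the total variation $|\mu|$ over representations
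$$F(x)=\int\sigma(w\cdot x+b)\,d\mu(w,b)+u\cdot x+u_0 \tag{2}$$
on the ball of radius $\sqrt d$, where $\|w\|=1$ and $|b|\le\sqrt d$. Write $\operatorname{clip}_t(z)=\max(-t,\min(t,z))$.

**Corollary 4.2.** *Let $k=d$ and $Cd\le n\le d^3$. With probability at least $1-Ce^{-c\sqrt d}$, every interpolant $F$ of minimum $\mathcal R$-norm satisfies*
$$\|F-\chi\|_{L^2}\ge\|\operatorname{clip}_1(F)-\chi\|_{L^2}\ge1-C\sqrt{n/d^3}.$$

The price of the rule itself is given by the next theorem. Let
$$c_k=2^{1-k}\binom{k-2}{\lfloor k/2\rfloor-1}.$$
A *sign vector* is a vector with entries $\pm1$ on $S$ and $0$ elsewhere.

**Theorem 4.3 (Maximum margin).** *Let $2\le k\le d$.*

- *The margin $\gamma_2$ equals $c_k/\sqrt k$ and is attained.*
- *Suppose $\sum_ja_j\sigma(w_j\cdot x+b_j)+b_0$ has norm at most $1$ and attains $\gamma_2$. Whenever $a_jw_j\ne0$, the pair $(w_j,b_j)$ is a positive multiple of some $(\varepsilon,b)$, where $\varepsilon$ is a sign vector and $|b|=k\bmod2$. There are at least $2^{k-2}$ such neurons.*
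- *For every $L\ge2$,*
$$\frac1{\sqrt{2\pi}\,k}\le\gamma_2\le\gamma_L\le\frac1k .$$

### 4.1 Technique Overview

We first weight the cube uniformly and ask how well one neuron can correlate with parity.

**Lemma 4.4 (Informal version of Lemmas D.1 and F.1).** *A first-layer neuron with weight $w$ has correlation at most $c_k\min_{i\in S}|w_i|$ with $\chi$. A neuron of norm $1$ in any layer has correlation at most $1/k$.*

*Proof sketch.* Differencing a ReLU in one coordinate gives an average of halfspaces, whose Fourier coefficients are bounded by their influences. For deeper neurons, we use that $\chi$ is an eigenfunction of the cube Laplacian $\Delta$ with eigenvalue $k$. Applying a ReLU never increases $\mathbb E|\Delta f|$. ∎

On the sample we need the opposite inequality, and we need it for every weighting.

**Lemma 4.5 (Informal version of Lemma G.3).** *For every signed weighting $q$ of the sample with $\sum_iq_i=0$, some neuron of norm $1$ has correlation at least $c\sqrt{d/n}\,\|q\|_1$ with $q$.*

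*Proof sketch.* Choose a random direction $g$ and a second direction $v$ that encodes the signs of $q$. Test $q$ against the product of a function of $g\cdot x$ and a function of $v\cdot x$. Fourier inversion writes this product as a sum of ridge functions, and so plays the role of the sum-to-product identity. Each sample point receives a signal of size $\sqrt{d/n}$. Integration by parts removes the interference from the other points. ∎

## 5 DISCUSSION

### 5.1 Small Norm versus Small Width

A network with $k+1$ hidden neurons represents parity [SS25]. Such networks have pseudo-dimension $O(dk\log d)$ [BHLM19]. So any of them that fits $Cdk\log d$ samples has, with high probability, $\chi f\ge1$ on $99\%$ of the cube. For $k\gg\log d$, Theorem 4.1 shows that limiting the norm needs more data than limiting the width. The earlier lower bound was too small to separate the two.

### 5.2 Spectral Bias

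The norm bound in Part 1 does not use the labels. For any $\pm1$ labels on $n\le d^3$ random points, a near-minimal network of any depth therefore satisfies, with high probability,
$$|\widehat f(T)|\le \frac{C\sqrt{n/d}}{|T|}\qquad\text{for all }T\neq\emptyset .$$
Thus it has no Fourier coefficient of constant size far above degree $\sqrt{n/d}$.

### 5.3 Connection to Modular Addition

The proof of Lemma F.1 also works on $\mathbb Z_p^k$ with $\Delta=\sum_i(I-\mathbb E_{a_i})$. For one-hot inputs, a linear function with weights $u$ has $\mathbb E|\Delta f|\le\|u\|/\sqrt p$. Every centered function of $a_1+\dots+a_k$ has eigenvalue $k$. The uniform class weighting of [LLS+24] then bounds the margin of a ReLU network of norm $1$ and any depth by $1/(k\sqrt{p-1})$.

## 6 CONCLUSION

Parity has norm of order $k$ at every depth, while a sample of size $n$ can be memorized with norm of order $\sqrt{n/d}$. Weight decay learns parity when these two costs meet, at $n\asymp dk^2$.

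## 7 LIMITATIONS

The results concern minimizers and near-minimizers with unpenalized biases, and say nothing about whether gradient descent finds them. Part 1 bounds the loss and the accuracy at any fixed confidence $t>0$. It does not exclude correct signs with vanishing confidence. The constant in Part 2 grows with the depth, and for $L\ge3$ we determine $\gamma_L$ only up to the factor $\sqrt{2\pi}$. No experiments were run.

---

# Appendix

**Roadmap.** Appendices A and B collect notation and standard facts. Appendix C reduces networks to neurons. Appendices D and E solve the margin problem for one hidden layer, and Appendix F treats deep networks. Appendix G solves the single-neuron problem on the sample. Appendix H proves the results of Section 4.

## A More Notations and Definitions

Expectations of functions on the cube use the uniform measure, and $\widehat f(T)=\mathbb E[\chi_Tf]$. In Appendices D to F, $x_i$ denotes a coordinate of $x$. Elsewhere it denotes a sample point.

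Let $x^{\oplus i}$ be $x$ with coordinate $i$ flipped, and define
$$\Delta f(x)=\frac12\sum_{i=1}^d\big(f(x)-f(x^{\oplus i})\big),\qquad N(f)=\mathbb E|\Delta f| .$$
The operator $\Delta$ is self-adjoint and $\Delta\chi_T=|T|\chi_T$. The seminorm $N$ vanishes on constants.

Call $q\in\mathbb R^n$ *balanced* if $\sum_iq_i=0$. For balanced $q$, the single-neuron value is
$$M(q)=\sup_{\|w\|\le1,\ b\in\mathbb R}\Big|\sum_{i=1}^nq_i\,\sigma(w\cdot x_i+b)\Big| .$$
We may restrict to $|b|\le\sqrt d$ here. Beyond that range, changing $b$ changes the neuron on the cube only by a constant.

## B Tools from Previous Work

**Fact B.1 ([OD14, Chapters 9 and 11]).** Let $H_r$ be the orthonormal Hermite polynomials and let $g\sim\mathcal N(0,I_d)$.

- We have $H_r'=\sqrt r\,H_{r-1}$.
- For unit vectors $z,z'$, we have $\mathbb E[H_r(g\cdot z)H_r(g\cdot z')]=(z\cdot z')^r$.
- If $P$ is a polynomial of degree at most $r$ and $p\ge2$, then $\|P(g)\|_{L^p}\le(p-1)^{r/2}\|P(g)\|_{L^2}$.

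**Fact B.2 ([Ver18, Theorem 4.6.1]).** There is an absolute constant $\zeta\in(0,1)$ with the following property. If $n_2\le\zeta n_1$, then an $n_1\times n_2$ matrix of independent uniform signs has all singular values in $[\sqrt{n_1}/2,\,2\sqrt{n_1}]$ with probability at least $1-2e^{-\zeta n_1}$.

**Fact B.3 ([LT91, Theorem 4.12]; [MRT18, Theorem 3.3 and Lemma 5.7]).** Let $\xi_1,\dots,\xi_n$ be independent uniform signs.

- For bounded $V\subseteq\mathbb R^n$ and $1$-Lipschitz functions $\phi_i$,
$$\mathbb E\sup_{v\in V}\sum_i\xi_i\phi_i(v_i)\le\mathbb E\sup_{v\in V}\sum_i\xi_iv_i .$$
If all $\phi_i(0)=0$, the same holds with absolute values around both sums and a factor $2$ on the right.
- Let $\mathcal H$ be a class of $[0,B]$-valued functions. With probability at least $1-\delta$, every $h\in\mathcal H$ satisfies
$$\mathbb Eh\le\frac1n\sum_ih(x_i)+\frac2n\,\mathbb E\sup_{h'\in\mathcal H}\sum_i\xi_ih'(x_i)+B\sqrt{\frac{\log(1/\delta)}{2n}} .$$

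## C From Networks to Single Neurons

Both lemmas in this section are standard. We include proofs because the biases are free.

**Lemma C.1 (Duality).** *Assume the following:*

- *$y\in\mathbb R^n$ and $R>0$.*
- *$q\cdot y\le R\,M(q)$ for every balanced $q$.*

*Then every architecture allowed in Section 3.1 contains a network with $R(\theta)\le R$ and $f_\theta(x_i)=y_i$ for all $i$.*

*Proof.* Let $K$ be the convex hull of the vectors $\pm(\sigma(w\cdot x_i+b))_{i\le n}$ with $\|w\|\le1$ and $|b|\le\sqrt d$. It is compact, so $RK+\mathbb R\mathbf 1$ is closed and convex. A vector $q$ separating $y$ from this set would be balanced and would satisfy $q\cdot y>R\,M(q)$. Hence $y$ lies in the set.

By Carathéodory's theorem, $y$ is interpolated by a network $f=\sum_{j=1}^{n+1}a_j\sigma(w_j\cdot x+b_j)+b_0$ with $\sum_j|a_j|\|w_j\|\le R$. Absorb the neurons with $a_jw_j=0$ into $b_0$, and rescale the others so that $|a_j|=\|w_j\|$. Then
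$$\|W_2\|_F\|W_1\|_F=\sum_j|a_j|\|w_j\|\le R .$$

For large $B$, we have $f=\sigma(f+B)-B$ on the cube. This adds a layer with the single weight $1$, so it preserves the norm. Repeat until the depth is $L$, and give unused neurons zero weights. ∎

Let $\mathcal F_1=\{x\mapsto w\cdot x:\|w\|\le1\}$. Let $\mathcal F_{l+1}$ be the convex hull of the functions
$$\pm\big(\sigma(f+b)-\sigma(b)\big),\qquad f\in\mathcal F_l,\ b\in\mathbb R .$$
By induction, $|f(x)|\le\|x\|$ for every $f\in\mathcal F_l$.

**Lemma C.2.** *Every network of depth $L$ satisfies $f_\theta-f_\theta(0)\in R(\theta)\,\mathcal F_L$.*

*Proof.* Let $\nu_1$ be the vector of row norms of $W_1$. Let $\nu_{l+1}=|W_{l+1}|\,\nu_l$, with absolute values taken entrywise. By positive homogeneity of $\sigma$ and induction on $l$, the $j$-th pre-activation $h$ in layer $l$ satisfies $h-h(0)\in\nu_{l,j}\mathcal F_l$. Since $\|\nu_1\|=\|W_1\|_F$ and $\|\nu_{l+1}\|\le\|W_{l+1}\|_F\|\nu_l\|$, we get $\nu_L\le R(\theta)$. ∎

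## D Max-Margin Solution of a Single Neuron

Define $\Gamma(w,b)=\mathbb E[\chi(x)\,\sigma(w\cdot x+b)]$.

**Lemma D.1.** *For all $w\in\mathbb R^d$ and $b\in\mathbb R$,*
$$|\Gamma(w,b)|\le c_k\min_{i\in S}|w_i|\le\frac{c_k}{\sqrt k}\|w\| .$$
*For $w\ne0$, equality holds throughout exactly when $(w,b)$ is a positive multiple of $(\varepsilon,b')$, with $\varepsilon$ a sign vector and $|b'|=k\bmod2$.*

*Proof.* Fix $i\in S$ and put $T=S\setminus\{i\}$. Let $h$ be the indicator of a halfspace. For each $j\in T$, the derivative $\partial_jh=(h|_{x_j=1}-h|_{x_j=-1})/2$ has a constant sign $e_j\in\{\pm1\}$. As in the usual influence bound for monotone functions [OD14, Chapter 2],
$$|\widehat h(T)|\le\frac1{k-1}\sum_{j\in T}\mathbb E|\partial_jh|=\frac1{k-1}\,\mathbb E\Big[h\sum_{j\in T}e_jx_j\Big]\le\frac1{k-1}\,\mathbb E\,\sigma\Big(\sum_{j\in T}x_j\Big)=c_k .$$
The first step uses $\widehat h(T)=\mathbb E[\chi_{T\setminus\{j\}}\partial_jh]$ for each $j$. The second step uses the constant sign, and the third uses $0\le h\le1$. The last step is the formula $\mathbb E|x_1+\dots+x_m|=m2^{1-m}\binom{m-1}{\lfloor(m-1)/2\rfloor}$.

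Now let $z=w\cdot x+b-w_ix_i$. Averaging over $x_i$ gives
$$\Gamma(w,b)=\frac12\,\mathbb E\big[\chi_T\,(\sigma(z+w_i)-\sigma(z-w_i))\big]=\frac12\int_{-w_i}^{w_i}\mathbb E\big[\chi_T\,\mathbf 1\{z+t>0\}\big]\,dt .$$
Hence $|\Gamma(w,b)|\le c_k|w_i|$. The second inequality of the lemma is immediate, and it is tight exactly for multiples of sign vectors.

It remains to optimize the bias. For a sign vector $\varepsilon$, we have $\Gamma(\varepsilon,b)=\chi(\varepsilon)G(b)$, where
$$G(b)=\mathbb E\Big[\chi(x)\,\sigma\Big(\sum_{i\in S}x_i+b\Big)\Big].$$
The function $G$ vanishes for $|b|\ge k$ and is linear between the nodes $2j-k$, $0\le j\le k$. At these nodes,
$$G(2j-k)=2^{1-k}\sum_{l\le j}(-1)^l\binom kl(j-l)=2^{1-k}(-1)^{j-1}\binom{k-2}{j-1},$$
because the sum is the coefficient of $t^j$ in $(1-t)^k\cdot t/(1-t)^2$. The node values alternate in sign. So $|G|$ reaches $c_k$ exactly at $b=0$ for even $k$, and exactly at $b=\pm1$ for odd $k$. ∎

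## E Construct the Max-Margin Solution

In this section, $b_*=k\bmod 2$.

### E.1 A Sum-to-Product Identity for ReLU

**Lemma E.1.** *For every $x$ in the cube,*
$$\chi(x)=\frac1{2^kG(b_*)}\sum_{\varepsilon}\chi(\varepsilon)\,\sigma(\varepsilon\cdot x+b_*),$$
*where the sum runs over sign vectors. This network has $\sum_j|a_j|\|w_j\|=\sqrt k/c_k$.*

*Proof.* Substitute $\varepsilon_i'=\varepsilon_ix_i$. Then $\chi(\varepsilon)=\chi(x)\chi(\varepsilon')$, so the sum equals $2^kG(b_*)\chi(x)$. The second claim follows from $|G(b_*)|=c_k$. ∎

### E.2 Exponentially Many Sign Vectors Are Used

**Lemma E.2.** *Suppose that $\sum_\varepsilon\alpha(\varepsilon)\,\sigma(\varepsilon\cdot x+b_*)$ differs on the cube from a nonzero multiple of $\chi$ by an affine function. Then $\alpha(\varepsilon)\neq0$ for at least $2^{k-2}$ sign vectors.*

*Proof.* We work on $\{\pm1\}^S$ and put $\psi(x)=\sigma(\sum_ix_i+b_*)$. The given sum is a convolution, with Fourier coefficients $2^k\widehat\alpha(T)\widehat\psi(T)$. Hence $\widehat\alpha(S)\ne0$, and $\widehat\alpha(T)\widehat\psi(T)=0$ for $2\le|T|<k$.

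Take distinct $i,j\in T$. The quantity $z=b_*+\sum_{l\ne i,j}x_l$ is an even integer, so
$$\mathbb E_{x_i,x_j}[x_ix_j\psi]=\tfrac14\big(\sigma(z+2)-2\sigma(z)+\sigma(z-2)\big)=\tfrac12\mathbf 1\{z=0\}.$$
On the event $z=0$,
$$\prod_{l\ne i,j}(1+tx_l)=(1-t^2)^{\lfloor k/2\rfloor-1}(1-t)^{b_*}.$$
By symmetry of the coordinates, $\widehat\psi(T)$ is a positive multiple of the coefficient of $t^{|T|-2}$ in this polynomial.

*Odd $k$.* All these coefficients are nonzero. Thus $\alpha$ is $\widehat\alpha(S)\chi$ plus an affine function. Fix two coordinates $i,j$, and partition the cube into the $2^{k-2}$ squares in these directions. On each square, $\sum\varepsilon_i\varepsilon_j\alpha(\varepsilon)=\pm4\widehat\alpha(S)\ne0$. So each square meets the support of $\alpha$.

*Even $k$.* The coefficients with $|T|$ even are nonzero. Thus $\alpha(\varepsilon)+\alpha(-\varepsilon)=2\widehat\alpha(S)\chi(\varepsilon)+2\widehat\alpha(\emptyset)$. The right side is nonzero at $2^{k-1}$ or more points, so $\alpha$ is nonzero at $2^{k-2}$ or more. ∎

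## F A Certificate for Every Depth

**Lemma F.1.** *The following statements hold.*

- **Part 1.** *For every function $f$ on the cube and every $t>0$, we have $N(\sigma(f))\le N(f)$ and $N(\operatorname{clip}_t(f))\le N(f)$.*
- **Part 2.** *Every network satisfies $N(f_\theta)\le R(\theta)$.*
- **Part 3.** *For every $f$ and every nonempty $T$, we have $|\widehat f(T)|\le N(f)/|T|$.*

*Proof of Part 1.* Let $x'$ be a neighbor of $x$. If $f(x)>0$, then $\sigma(f(x))-\sigma(f(x'))\le f(x)-f(x')$. If $f(x)\le0$, then $\sigma(f(x))-\sigma(f(x'))\le0$. Summing over neighbors gives the pointwise bound
$$\Delta(\sigma(f))\le\sigma(\Delta f).$$
The right side is nonnegative, so it also bounds the positive part of the left side. Therefore
$$N(\sigma(f))=2\,\mathbb E\,\sigma\big(\Delta(\sigma(f))\big)\le2\,\mathbb E\,\sigma(\Delta f)=N(f),$$
where the first and last steps use that a Laplacian has mean zero.

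For clipping, apply this twice to $\operatorname{clip}_t(f)=t-\sigma(2t-\sigma(f+t))$.

*Proof of Part 2.* For a linear function, $N(w\cdot x)=\mathbb E|w\cdot x|\le\|w\|$. By Part 1 and induction, $N\le1$ on every $\mathcal F_l$. Now apply Lemma C.2.

*Proof of Part 3.* We have $|T|\,|\widehat f(T)|=|\mathbb E[\chi_T\,\Delta f]|\le N(f)$. ∎

## G The Single-Neuron Problem on the Sample

### G.1 From Products to Sums

**Lemma G.1.** *Let $\Phi:\mathbb R^2\to\mathbb R$ be smooth and compactly supported. There is a constant $C_\Phi$ such that, for all balanced $q$ and all $w,w'\in\mathbb R^d$,*
$$\Big|\sum_iq_i\,\Phi(w\cdot x_i,\,w'\cdot x_i)\Big|\le C_\Phi\,(\|w\|+\|w'\|)\,M(q).$$

*Proof.* Let $e_\omega=(\cos\omega,\sin\omega)$. Fourier inversion in polar coordinates gives
$$\Phi(z)=\int_0^\pi\phi_\omega(e_\omega\cdot z)\,d\omega,\qquad\phi_\omega(t)=\frac1{4\pi^2}\int_{\mathbb R}|r|\,\widehat\Phi(re_\omega)\,e^{\mathrm irt}\,dr .$$
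Since $\widehat\Phi$ is a Schwartz function, $\phi'_\omega$ is bounded uniformly in $\omega$. The function $|r|^3\widehat\Phi(re_\omega)$ is twice continuously differentiable, and it and these derivatives decay rapidly. Two integrations by parts show that $(1+t^2)|\phi''_\omega(t)|$ is also uniformly bounded.

For $|t|\le B$, Taylor's formula gives
$$\phi_\omega(t)=\phi_\omega(-B)+\phi_\omega'(-B)\,\sigma(t+B)+\int_{-B}^B\phi_\omega''(b)\,\sigma(t-b)\,db .$$
Put $w_\omega=w\cos\omega+w'\sin\omega$, take $B\ge\max_i|w_\omega\cdot x_i|$, and sum against $q$. The constant term cancels, leaving
$$\Big|\sum_iq_i\,\phi_\omega(w_\omega\cdot x_i)\Big|\le\big(\|\phi_\omega'\|_\infty+\|\phi_\omega''\|_{L^1}\big)\,\|w_\omega\|\,M(q).$$
Integrating over $\omega$ finishes the proof. ∎

### G.2 Geometry of the Sample

Write $z_i=x_i/\sqrt d$ and $\rho_{ij}=z_i\cdot z_j$.

**Lemma G.2.** *Let $\zeta d\le n\le d^3$. With probability at least $1-Ce^{-c\sqrt d}$,*
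$$\max_{i\ne j}|\rho_{ij}|\le d^{-1/4}\qquad\text{and}\qquad\max_i\sum_{j\ne i}\rho_{ij}^2\le\frac{4n}d . \tag{3}$$

*Proof.* By Hoeffding's inequality, the first bound fails with probability at most $2n^2e^{-\sqrt d/2}$.

Given $x_i$, the variables $\sqrt d\,\rho_{ij}$ with $j\neq i$ are independent normalized sums of signs. Their even moments are at most the Gaussian ones, so $\mathbb E\,e^{d\rho_{ij}^2/4}\le\sqrt2$. By Markov's inequality, the second bound fails with probability at most $n\,2^{n/2}e^{-n}\le ne^{-n/2}$. ∎

### G.3 Every Weighting Has a Good Neuron

**Lemma G.3 (Formal version of Lemma 4.5).** *Let $n\le d^3$. With probability at least $1-Ce^{-c\sqrt d}$, every balanced $q$ satisfies*
$$M(q)\ge c\sqrt{d/n}\;\|q\|_1 .$$

*Proof.* We may assume that $d$ is large, since otherwise the probability bound is vacuous.

Suppose first that $n\le\zeta d$. The bias $b=\sqrt d$ makes a neuron affine on the cube. Fact B.2 then gives
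$$M(q)\ge\Big\|\sum_iq_ix_i\Big\|\ge\tfrac12\sqrt d\,\|q\|_2\ge\tfrac12\sqrt{d/n}\,\|q\|_1 .$$

Now let $n>\zeta d$, and fix a sample satisfying (3). For $r\ge12$, the matrix $(\rho_{jl}^r)$ has unit diagonal, and its off-diagonal absolute row sums are at most $nd^{-3}\le1$. Hence
$$\sum_{j,l}a_ja_l\,\rho_{jl}^r\le2\|a\|^2\qquad(a\in\mathbb R^n,\ r\ge12). \tag{4}$$

**Step 1: the test function.** Let $H=H_{24}$, and let $\varphi$ be the standard Gaussian density. Fix, once and for all, smooth compactly supported functions $\beta$ and $\tau$ on $\mathbb R$ with
$$\int\beta(s)H^{(12)}(s)\,ds=1,\qquad\tau'(0)=1 .$$
Set $h=\beta^{(12)}/\varphi$ and $\Phi(s,u)=h(s)\tau(u)$. For a standard Gaussian $s$ and a smooth function $P$, twelve integrations by parts give
$$\mathbb E[h(s)P(s)]=\int\beta\,P^{(12)}=\mathbb E\Big[\frac{\beta(s)}{\varphi(s)}\,P^{(12)}(s)\Big]. \tag{5}$$
In particular, $\mathbb E[h(s)H(s)]=1$.

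**Step 2: the two directions.** Choose $e_j\in\{\pm1\}$ with $e_jq_j=|q_j|$. Let $\kappa\in(0,1)$ be a small absolute constant, fixed in Step 4. The constants $C$ in Steps 3 and 4 do not depend on it. Put $\eta=\kappa\sqrt{d/n}$, so that $\eta\le\kappa/\sqrt\zeta$. Draw $g\sim\mathcal N(0,I_d)$, and define
$$s_j=g\cdot z_j,\qquad v=\eta\sum_{j=1}^ne_jH(s_j)\,z_j .$$
By Fact B.1 and (4),
$$\mathbb E\|v\|^2=\eta^2\sum_{j,l}e_je_l\,\rho_{jl}^{25}\le2\eta^2n\le2d. \tag{6}$$
At the $i$-th sample point, we split $v\cdot z_i$ into signal and interference:
$$v\cdot z_i=\eta\,e_iH(s_i)+u_i,\qquad u_i=\eta\sum_{j\ne i}e_j\,\rho_{ij}\,H(s_j).$$

**Step 3: the interference.** Fix $i$, and let $D=z_i\cdot\nabla_g$. This is the derivative in $s_i$ with the component of $g$ orthogonal to $z_i$ held fixed. Since $Ds_j=\rho_{ij}$,
$$D^ru_i=\eta\sum_{j\ne i}e_j\,\rho_{ij}^{r+1}H^{(r)}(s_j).$$
For $0\le r\le12$, the polynomial $H^{(r)}$ is a multiple of $H_{24-r}$, and $24-r\ge12$. Therefore
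$$\|D^ru_i\|_{L^2}^2\le C\eta^2\sum_{j\ne i}\rho_{ij}^{2r+2}\le C\kappa^2d^{-r/2}, \tag{7}$$
where the first step follows from Fact B.1 and (4), and the second step follows from (3).

By the chain rule, $D^{12}\tau(u_i)$ is a sum of a bounded number of terms
$$\tau^{(m)}(u_i)\prod_{a=1}^mD^{r_a}u_i,\qquad r_a\ge1,\quad r_1+\dots+r_m=12 .$$
Each $D^{r_a}u_i$ is a polynomial in $g$ of degree at most $24$. Hölder's inequality, Fact B.1 and (7) bound the $L^1$ norm of each term by $C\prod_a\kappa d^{-r_a/4}\le C\kappa d^{-3}$.

Apply (5) conditionally on the component of $g$ orthogonal to $z_i$. Since $\beta/\varphi$ is bounded,
$$\big|\mathbb E[h(s_i)\,\tau(u_i)]\big|\le C\kappa d^{-3}\le C\eta\,d^{-2}, \tag{8}$$
where the last step uses $n\le d^3$.

**Step 4: the signal.** Since $\tau'(0)=1$ and $\tau''$ is bounded, all real $u,a$ satisfy
$$|\tau(u+a)-\tau(u)-a|\le C|a|\,(|u|+|a|).$$
Take $u=u_i$ and $a=\eta e_iH(s_i)$. The functions $hH$ and $hH^2$ are bounded, so
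$$
\begin{aligned}
e_i\,\mathbb E\,\Phi(g\cdot z_i,\,v\cdot z_i)
&\ge\eta\,\mathbb E[h(s_i)H(s_i)]-\big|\mathbb E[h(s_i)\tau(u_i)]\big|-C\eta\,(\mathbb E|u_i|+\eta)\\
&\ge\eta\,(1-Cd^{-2}-C\kappa)\\
&\ge\eta/2 .
\end{aligned}
$$
The second step follows from (5), (8) and the case $r=0$ of (7). The last step holds once $\kappa$ is small and $d$ is large.

**Step 5: extracting a neuron.** Multiply by $|q_i|$ and sum over $i$ to get
$$\frac\eta2\|q\|_1\le\mathbb E\sum_iq_i\,\Phi(g\cdot z_i,\,v\cdot z_i)\le C_\Phi\,M(q)\,\frac{\mathbb E\|g\|+\mathbb E\|v\|}{\sqrt d}\le C\,M(q).$$
The second step is Lemma G.1 with $w=g/\sqrt d$ and $w'=v/\sqrt d$, and the third step follows from (6). Since $\eta=\kappa\sqrt{d/n}$, this proves the lemma. ∎

## H Proof of Main Result

### H.1 Maximum Margin

*Proof of Theorem 4.3.* For a one-hidden-layer network with $R(\theta)\le1$,
$$\min_x\chi(x)f_\theta(x)\le\mathbb E[\chi f_\theta]=\sum_ja_j\Gamma(w_j,b_j)\le\frac{c_k}{\sqrt k}\sum_j|a_j|\|w_j\|\le\frac{c_k}{\sqrt k}, \tag{9}$$
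where the third step is Lemma D.1 and the last step is the Cauchy–Schwarz inequality. The network in Lemma E.1, scaled to norm $1$, attains this bound. This proves the first item.

For any optimal network, every step of (9) is an equality. Hence $f_\theta=\gamma_2\chi$ on the cube, and each neuron with $a_jw_j\ne0$ is an equality case of Lemma D.1. For odd $k$, the identity $\sigma(z-1)=\sigma(-z+1)+z-1$ converts bias $-1$ into bias $1$ at the cost of an affine function. Lemma E.2 now gives the count in the second item.

Adding layers as in Lemma C.1 shows $\gamma_L\ge\gamma_2$. Lemma F.1 gives $\mathbb E[\chi f_\theta]\le R(\theta)/k$, so $\gamma_L\le1/k$. Finally, let $m=\lfloor(k-1)/2\rfloor$. Wallis's inequality gives
$$2c_k=4^{-m}\binom{2m}m\ge\frac1{\sqrt{\pi(m+1/2)}}\ge\sqrt{\frac2{\pi k}},$$
and hence $\gamma_2\ge1/(\sqrt{2\pi}\,k)$. ∎

### H.2 Sample Complexity

*Proof of Theorem 4.1, Part 1.* We have $n\le dk^2\le d^3$. On the event of Lemma G.3, every balanced $q$ satisfies
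$$q\cdot y\le\|q\|_1\le R_0\,M(q),\qquad R_0=C\sqrt{n/d}.$$
By Lemma C.1, some network of norm at most $R_0$ interpolates the sample. So every near-minimal network has $R(\theta)\le2R_0$.

After rescaling its layers, this interpolant has objective at most $\lambda LR_0^{2/L}$. By (1), every global minimizer of $\mathcal L_\lambda$ therefore has $R(\theta)\le R_0$.

In both cases, Lemma F.1 gives
$$\mathbb E[\chi f_\theta]\le\frac{2R_0}k,\qquad\mathbb E[\chi\operatorname{clip}_t(f_\theta)]\le\frac{2R_0}k .$$
The first claim follows from $\ell(z)\ge1-z$. The second follows from
$$\mathbb E[\chi\operatorname{clip}_t(f_\theta)]\ge t\,\big(2\Pr[\chi f_\theta\ge t]-1\big). \qquad∎$$

*Proof of Theorem 4.1, Part 2.* By Lemma E.1, $q\cdot y\le M(q)/\gamma_2$ for every balanced $q$. By Lemma C.1 and Theorem 4.3, every near-minimal network has norm at most $R=2\sqrt{2\pi}\,k$.

With probability $1-2^{1-n}$, both labels occur in the sample. A fitting network then takes both signs on the cube. By Lemma C.2, every near-minimal network thus belongs to
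$$\mathcal G=\{Rf+b:\ f\in\mathcal F_L,\ |b|\le R\sqrt d\}.$$

Let $A_l=\mathbb E_\xi\sup_{f\in\mathcal F_l}|\sum_i\xi_if(x_i)|$. Then $A_1=\mathbb E\|\sum_i\xi_ix_i\|\le\sqrt{dn}$. On the cube, biases $|b|\le\sqrt d$ suffice in the definition of $\mathcal F_{l+1}$. Therefore
$$A_{l+1}\le\mathbb E\sup_{f\in\mathcal F_l,\ |b|\le\sqrt d}\Big|\sum_i\xi_i\,\sigma(f(x_i)+b)\Big|+\sqrt{dn}\le2A_l+3\sqrt{dn},$$
where the second step is the contraction inequality in Fact B.3. It follows that $A_L\le2^{L+1}\sqrt{dn}$, and so
$$\mathbb E\sup_{f\in\mathcal G}\sum_i\xi_if(x_i)\le(2^{L+1}+1)\,R\sqrt{dn}.$$
The loss $\ell$ is $1$-Lipschitz, and on $\mathcal G$ it is at most $1+2R\sqrt d$. A fitting network has zero empirical loss. The two items of Fact B.3 now give the stated bound. ∎

### H.3 The Model with a Free Affine Term

*Proof of Corollary 4.2.* Lemmas C.1 and G.3 give an interpolant of $\mathcal R$-norm at most $R_0=C\sqrt{n/d}$, and we may assume $R_0\ge1$. Any neuron whose normalized bias lies outside $[-\sqrt d,\sqrt d]$ is affine on the ball, so it can be moved to the affine term. Hence a minimizer $F$ has a representation (2) with $|\mu|\le2R_0$. Write $F_\mu$ for its integral term.

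It remains to bound $u$. Consider the matrix with rows $(x_i,1)$. Multiplying its rows by independent signs preserves the singular values and produces a matrix of independent signs. Since $n\ge Cd$, Fact B.2 places these singular values in $[\sqrt n/2,\,2\sqrt n]$, except with probability $2e^{-\zeta n}$.

We have $|\sigma(w\cdot x_i+b)-\sigma(b)|\le|w\cdot x_i|$. So the vector $(F_\mu(x_i)-F_\mu(0))_{i\le n}$ has Euclidean norm at most $4R_0\sqrt n$. Since $F(x_i)=y_i$,
$$\frac{\sqrt n}2\,\|u\|\le\big\|(u\cdot x_i+u_0+F_\mu(0))_{i\le n}\big\|\le(1+4R_0)\sqrt n .$$
Thus $N(F)\le|\mu|+\|u\|\le12R_0$. Finally,
$$\|F-\chi\|_{L^2}\ge\|\operatorname{clip}_1(F)-\chi\|_{L^2}\ge1-\mathbb E[\chi\operatorname{clip}_1(F)]\ge1-\frac{12R_0}d .$$
The first step holds pointwise because $\chi=\pm1$, the second step is the Cauchy–Schwarz inequality, and the last step is Lemma F.1. ∎
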